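# A Short Complexity Proof for Large Update Interior-Point Methods for $P_*(\kappa)$ Linear Complementarity Problems Based on a Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Peyghami analyzed a large update interior-point method for $P_*(\kappa)$ linear complementarity problems, based on a kernel function with an exponential barrier term and a parameter $q\ge1$. For fixed $\kappa$, a strictly feasible start in the prescribed neighborhood, and a threshold $1\le\tau=O(n)$, they obtained the iteration bound $O(q\sqrt n(\log n)^{1+1/q}\log\frac n\varepsilon)$. We give a short, self-contained proof of this bound for the same algorithm and step size. We view the Newton step as a gradient step on the proximity function followed by a small correction. This removes exponential convexity and the usual step size analysis from the proof. Under the same assumptions, the argument also covers a longer step, for which the implicit factor $(1+2\kappa)q\log n$ in the bound improves to $\kappa+q\log n$.

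**Keywords:** linear complementarity problem, primal-dual interior-point method, kernel function, large update method, polynomial complexity.

**AMS Subject Classification:** 90C33, 90C51

## 1. Introduction

Interior-Point Methods (IPMs) entered complexity theory with Karmarkar's algorithm [6] for Linear Optimization (LO). Kojima et al. [7] developed them for the Linear Complementarity Problem

$$s=Mx+b,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{LCP}$$

where $b\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$ matrix. This class of problems contains LO and convex quadratic optimization.

Peng, Roos and Terlaky [10] improved the bounds for large update IPMs by replacing the logarithmic barrier with self-regular functions. Bai, El Ghami and Roos [3] gave a general analysis for eligible kernel functions in LO. Lesaja and Roos [8] and El Ghami and Steihaug [5] extended it to $P_*(\kappa)$ LCPs. Recently, Ma, Végh and Vladu [9] obtained a square-root dependence on $\kappa$, at the cost of a higher power of $n$, for a different method that follows the central path closely.

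Amini and Peyghami [2] used the kernel function of [1], which has a parameter $q\ge1$. They assumed a fixed update parameter, a threshold $1\le\tau=O(n)$, and a strictly feasible start in the $\tau$-neighborhood of a $\mu_0$-center. Their iteration bound is

$$O\Big((1+2\kappa)\,q\sqrt n\,(\log n)^{1+\frac1q}\log\frac{n\mu_0}\varepsilon\Big). \tag{1.1}$$

In [2], $\kappa$ and $\mu_0$ are absorbed into the constant. We display them throughout.

The analyses in [2, 3, 5, 8] follow a common scheme. Exponential convexity of the kernel gives a majorant of the proximity function along the search direction. A bound on the second derivative of this majorant is integrated to give an implicit condition on the step size. That condition is solved in a worst case by means of an inverse function, whose derivative leads to a default step. A further comparison lemma then gives the decrease.

The aim of this paper is to replace that scheme by one elementary lemma, Lemma 4.2. The new scaled iterate is the geometric mean of two vectors whose arithmetic mean is an ordinary gradient step. The gradient step decreases the proximity function and lifts every coordinate above a safe level. Passing to the geometric mean loses only a part of each gain.

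This proves (1.1) for the step size of [2]. Under the same assumptions, and with no further argument, it gives

$$O\Big((\kappa+q\log n)\sqrt n\,(\log n)^{\frac1q}\log\frac{n\mu_0}\varepsilon\Big) \tag{1.2}$$

for a longer explicit step. We have not found Lemma 4.2 or the bound (1.2) in the literature.

The other ingredients are known, and we prove each of them where it is needed. The steepest descent interpretation of the direction and the final counting argument come from [10]. Writing a product through the sum and difference of the scaled directions is customary for full Newton steps [4, 11]. Lemma 3.1(b) is standard [3], and Lemma 4.1 is a form of an estimate in [7]. Taking logarithms to bound $\psi''$ in Lemma 5.1 follows [2].

Section 2 states the algorithm, and Section 3 gives the properties of the kernel function. Section 4 contains the main lemma and the step sizes. Section 5 counts the iterations.

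Products, quotients and roots of vectors are taken componentwise. The all-one vector is $\mathbf 1$, the norm is Euclidean, and logarithms are natural.

## 2. Preliminaries

**Definition 2.1.** Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$ matrix if, for every $u\in\mathbb R^n$,

$$u^TMu\ \ge\ -4\kappa\sum_{i:\ u_i(Mu)_i>0}u_i(Mu)_i .$$

A pair $(x,s)$ is *strictly feasible* if $s=Mx+b$ and $x,s>0$. It is the *$\mu$-center* if also $xs=\mu\mathbf 1$. For a strictly feasible pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=\nabla\Psi(v),\qquad \sigma=\|g\|,$$

where $\psi$ is the kernel function (3.1) below. The search direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu vg. \tag{2.1}$$

This square system has a unique solution. Indeed, a solution of the homogeneous system has $\Delta x_i(M\Delta x)_i=-(s_i/x_i)\Delta x_i^2\le0$ for all $i$, so Definition 2.1 forces $\Delta x=0$.

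The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$d_x+d_s=-g,\qquad d_xd_s=\Delta x\,(M\Delta x)/\mu. \tag{2.2}$$

**Algorithm 1. Generic Primal-Dual Algorithm**

```
Input: threshold τ ≥ 1, accuracy ε > 0, update parameter 0 < θ < 1,
       strictly feasible (x, s) and μ = μ₀ > 0 with Ψ(v) ≤ τ.

while nμ ≥ ε do                              (outer iteration)
    μ := (1 − θ)μ;   v := sqrt(xs/μ)
    while Ψ(v) ≥ τ do                        (inner iteration)
        solve (2.1) and choose a step size α
        x := x + αΔx;   s := s + αΔs;   v := sqrt(xs/μ)
    end
end
```

The iteration complexity is the total number of inner iterations. The method is a *large update* method when $\theta$ is a constant and $\tau=O(n)$. The condition $\tau\ge1$ is the one imposed in [2, Section 5.2].

## 3. The kernel function and its growth

For $q\ge1$ and $t>0$, the kernel function of [1, 2] is

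$$\psi(t)=\frac{t^2-1}2+\frac{e^{t^{-q}-1}-1}q. \tag{3.1}$$

With $\beta(t)=t^{-q-1}e^{t^{-q}-1}$, its derivatives are

$$\psi'(t)=t-\beta(t),\qquad \psi''(t)=1+\frac{\beta(t)}t\big(qt^{-q}+q+1\big). \tag{3.2}$$

**Lemma 3.1.**

(a) *The function $\psi''$ is decreasing and at least $1$. Moreover $\psi\ge0$, and $-\psi'$ maps $(0,1)$ bijectively onto $(0,\infty)$.*

(b) *We have $\sigma^2\ge2\Psi(v)$.*

**Proof.** In (3.2), $\psi''-1$ is a product of positive decreasing functions. The rest of (a) follows from $\psi(1)=\psi'(1)=0$ and from $\beta(t)\to\infty$ as $t\to0$. Since $\psi''\ge1$,

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2 .$$

Summing over $t=v_i$ gives (b). ∎

**Lemma 3.2.** *For $v>0$ and $0<\theta<1$,*

$$\|v\|^2\le2\Psi(v)+3n,\qquad \Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\frac{\Psi(v)+2n}{1-\theta}.$$

**Proof.** By (3.1), $\psi(t)+\frac32$ is the sum of $t^2/2$ and a positive decreasing function. This gives the first inequality. It also shows that replacing $t$ by $t/\sqrt{1-\theta}$ multiplies $\psi(t)+\frac32$ by at most $1/(1-\theta)$, which gives the second. ∎

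## 4. Default values for the step size

Fix $\mu$ and a strictly feasible pair with $\sigma>0$. Write $x_+=x+\alpha\Delta x$ and $s_+=s+\alpha\Delta s$. When these are positive, put $v_+=\sqrt{x_+s_+/\mu}$. The matrix $M$ enters the analysis of the step through the next lemma only.

**Lemma 4.1.** *We have $\|d_x-d_s\|^2\le(1+4\kappa)\sigma^2$.*

**Proof.** Each product $(d_x)_i(d_s)_i$ is at most $g_i^2/4$, by (2.2). Hence Definition 2.1, with $u=\Delta x$, gives $d_x^Td_s\ge-\kappa\sigma^2$. Now use $\|d_x-d_s\|^2=\sigma^2-4d_x^Td_s$. ∎

**Lemma 4.2.** *Let $r\in(0,1)$ satisfy $-\psi'(r)\ge\sigma$, and put $L=\psi''(r)$ and $c=-\psi'(r)/r$. If*

$$\alpha>0,\qquad \alpha L\le1,\qquad \alpha(1+4\kappa)c\le1,$$

*then $(x_+,s_+)$ is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\tfrac14\alpha\sigma^2 .$$

**Proof.** Put $m=v-\frac\alpha2g$ and $z=\frac\alpha2(d_x-d_s)$. By (2.2),

$$x_+=\frac xv(m+z),\qquad s_+=\frac sv(m-z),\qquad \frac{x_+s_+}\mu=m^2-z^2 .$$

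Lemma 4.1 and the last condition on $\alpha$ give

$$c\|z\|^2\le\tfrac14\alpha\sigma^2. \tag{4.1}$$

*All coordinates stay above $r$.* Since $\psi'(v_i)\ge-\sigma\ge\psi'(r)$, we have $v_i\ge r$. On $[r,\infty)$ we have $\psi''\le L\le1/\alpha$, so $t\mapsto t-\frac\alpha2\psi'(t)$ is increasing there. Hence

$$m_i\ge r-\tfrac\alpha2\psi'(r)=r\big(1+\tfrac12\alpha c\big).$$

By (4.1) and $\sigma\le cr$, we have $z_i^2\le\frac14\alpha cr^2$. Therefore $m_i^2-z_i^2\ge r^2$, and so $m_i>|z_i|$. Thus $(x_+,s_+)$ is strictly feasible, and $r\le(v_+)_i\le m_i$.

*From $v$ to $m$.* Both points lie in $[r,\infty)^n$, so Taylor's formula gives

$$\Psi(m)\le\Psi(v)-\tfrac12\alpha\sigma^2+\tfrac18L\alpha^2\sigma^2\le\Psi(v)-\tfrac38\alpha\sigma^2 .$$

*From $m$ to $v_+$.* For $t\ge r$ we have $-\psi'(t)\le-\psi'(r)=cr\le ct$. Integrating from $(v_+)_i$ to $m_i$ yields $\psi((v_+)_i)-\psi(m_i)\le\frac c2z_i^2$. By (4.1),

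$$\Psi(v_+)\le\Psi(m)+\tfrac18\alpha\sigma^2 .$$

Combining the last two displays proves the lemma. ∎

From now on, $r\in(0,1)$ is the solution of

$$-\psi'(r)=\Big(1+\frac1{\sqrt{1+2\kappa}}\Big)\sigma .$$

We use only the fact that $\sigma\le-\psi'(r)\le2\sigma$. With $L$ and $c$ as in Lemma 4.2, define

$$\tilde\alpha=\frac1{(1+2\kappa)L},\qquad \hat\alpha=\frac1{\max\{L,\ (1+4\kappa)c\}}. \tag{4.2}$$

The step $\tilde\alpha$ is exactly the default step (4.10) of [2], where $\delta=\sigma/2$. By (3.2), $L\ge2\beta(r)/r\ge2c$, so $\tilde\alpha\le\hat\alpha$. Lemma 4.2 therefore applies to both steps.

## 5. Decrease of the proximity and complexity

Put

$$\Psi_0=\frac{\tau+2n}{1-\theta},\qquad \lambda=3+\log\Psi_0,\qquad
A=\begin{cases}10(1+2\kappa)\,q\,\lambda^{1+1/q}&\text{for the step }\tilde\alpha,\\[2pt] 10(\kappa+q\lambda)\,\lambda^{1/q}&\text{for the step }\hat\alpha.\end{cases}$$

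### 5.1 Decrease in one inner iteration

**Lemma 5.1.** *If $1\le\Psi(v)\le\Psi_0$, then each step in (4.2) gives*

$$\sqrt{\Psi(v_+)}\le\sqrt{\Psi(v)}-\frac1{8A}.$$

**Proof.** Write $\Psi=\Psi(v)$, $y=\sigma/\sqrt\Psi$ and $\ell=r^{-q}\ge1$. By Lemma 3.1(b), $y\ge1$ and $\sigma\ge1$. Hence

$$e^{\ell-1}\le\beta(r)=r-\psi'(r)\le3\sigma .$$

Taking logarithms, and using $\lambda\ge2$ and $1+\log\sqrt y\le\sqrt y$, we get

$$\ell\le3+\log\sigma\le\lambda+\log y\le\lambda\sqrt y .$$

Since $1/r=\ell^{1/q}$ and $1+1/q\le2$, formula (3.2) now gives

$$c\le2\sigma\ell^{1/q}\le2\lambda^{1/q}\sigma y,\qquad
L\le1+9q\sigma\ell^{1+1/q}\le10q\lambda^{1+1/q}\sigma y .$$

For either step it follows that $1/\alpha\le A\sigma y=A\sigma^2/\sqrt\Psi$. By Lemma 4.2,

$$\Psi(v_+)\le\Psi-\frac{\sqrt\Psi}{4A}\le\Big(\sqrt\Psi-\frac1{8A}\Big)^2 .$$

Since $\sqrt\Psi\ge1>1/(8A)$, taking square roots finishes the proof. ∎

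### 5.2 Iteration complexity

**Theorem 5.2.** *Let $M$ be a $P_*(\kappa)$ matrix, and let $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon\le n\mu_0$. Start Algorithm 1 at a strictly feasible pair with $\Psi(v)\le\tau$ for $\mu=\mu_0$, and use either $\tilde\alpha$ or $\hat\alpha$ throughout. Then all iterates are strictly feasible, and the algorithm stops after at most*

$$8A\sqrt{\Psi_0}\,\Big(1+\frac1\theta\log\frac{n\mu_0}\varepsilon\Big)$$

*inner iterations, at a pair with $x^Ts\le(3+2\tau/n)\varepsilon$.*

*In particular, let $\theta$ be constant, $\tau=O(n)$, $n\ge2$ and $\varepsilon\le n\mu_0/2$. Then the iteration complexity is (1.1) for $\tilde\alpha$ and (1.2) for $\hat\alpha$, with constants independent of $q$ and $\kappa$.*

**Proof.** Each outer iteration begins with $\Psi(v)\le\tau$. After the update of $\mu$ we have $\Psi(v)\le\Psi_0$, by Lemma 3.2. By Lemmas 4.2 and 5.1, each inner iteration preserves strict feasibility and lowers $\sqrt{\Psi(v)}$ by at least $1/(8A)$. Thus an outer iteration contains at most $8A\sqrt{\Psi_0}$ inner iterations.

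After $j$ outer iterations, $\mu\le e^{-j\theta}\mu_0$. So there are at most $1+\theta^{-1}\log(n\mu_0/\varepsilon)$ outer iterations. At termination, Lemma 3.2 gives

$$x^Ts=\mu\|v\|^2\le\mu(2\tau+3n)\le(3+2\tau/n)\varepsilon .$$

In the large update case, $\Psi_0=O(n)$ and $\lambda=O(\log n)$. The exponents of $\lambda$ in $A$ are at most $2$, so (1.1) and (1.2) follow uniformly in $q$ and $\kappa$. ∎

**Remark 5.3.** The proof applies unchanged to any line search that preserves strict feasibility and decreases $\Psi$ at least as much as the corresponding step in (4.2). In particular, an exact line search satisfies (1.2).

**Remark 5.4.** For fixed $\kappa$ and $\mu_0$, (1.1) is the bound stated in [2]. With the step $\tilde\alpha$, its constant must depend on $\kappa$. To see this, take $M=0$, which is a $P_*(\kappa)$ matrix for every $\kappa$, and take $b=\mathbf 1$, the start $x=s=\mathbf 1$, and $\mu_0=1$. Then $\Delta s=0$, $\Delta x=-xg/v\ge-x$ and $\tilde\alpha\le1/(1+2\kappa)$. So each step removes at most the fraction $1/(1+2\kappa)$ of $x^Ts$. With the step $\hat\alpha$, by contrast, (1.2) gives the bound of [2] with a constant independent of $\kappa$ whenever $\kappa\le q\log n$.
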